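# Trees, ranks and learning with oracles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Call a recursive binary tree tame if all its infinite branches are recursive. We measure the difficulty of learning these branches by the oracles that are needed. For every recursive ordinal $\alpha\ge 2$ we construct a tame tree of Cantor–Bendixson rank $\alpha$ and an oracle relative to which each tame tree of smaller rank is BC-learnable, while no finite team BC-learns the constructed tree. Furthermore, there is an oracle relative to which each tame tree is BC-learnable, but no finite team BC-learns all recursive functions. In contrast, for EX-learning a single tame tree of rank 1 requires an oracle that suffices for all recursive functions.

## 1. Introduction

In inductive inference [3,7], a machine reads longer and longer prefixes of a recursive function $f$ and answers with programs. It learns $f$ behaviorally correctly (BC) if almost all these programs compute $f$, and explanatorily (EX) if in addition almost all of them are identical. A team [13] is a finite set of machines, and it learns a class if each function in the class is learned by some member.

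Merkle and Stephan [9] relate these models to isolated branches of trees. Two of their results concern a single tree. The isolated branches of a recursive binary tree are always BC-learnable [9, Theorem 7.4]. On the other hand, there is a finitely branching recursive tree whose branches are all recursive but do not form a BC-learnable class [9, Theorem 3.6]. We ask how far the first result can be extended beyond isolated branches, and how hard a tree as in the second result can be. The Cantor–Bendixson rank measures how far branches are from being isolated. We therefore consider recursive binary trees with only recursive branches, which we call tame, and order them by rank.

Unlearnable classes are usually compared by the oracles that make them learnable. Adleman and Blum [1] show that all recursive functions can be EX-learned with oracle $A$ if and only if $A$ is high, i.e., $\emptyset''\le_T A'$. The same holds for BC-learning with r.e. oracles, but there are also low oracles that suffice to BC-learn all recursive functions; see Fortnow et al. [6] and Kummer and Stephan [8]. Case et al. [2] study learners that are given an index of a tree. Ott and Stephan [10] use oracles to compare models in which the learner reads a tree and has to find one of its branches.

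For EX-learning, rank makes almost no difference: by a variation of known arguments, some tame tree of rank 1 already requires a high oracle. We show that for BC-learning every recursive rank from 2 on is strictly harder than all smaller ranks together. For each recursive $\alpha\ge2$ there are a tame tree of rank $\alpha$ and an oracle such that each tame tree of smaller rank has a BC-learner with this oracle, while no team with this oracle learns the given tree. The bound 2 is optimal, because tame trees of rank at most 1 need no oracle. The case of rank 2 and a single learner follows from [9, Theorem 3.6]. We are not aware of an earlier separation between any two higher ranks.

The same construction shows that no tame tree is hardest for BC-learning. It also yields an oracle that suffices for each recursive tree with only recursive branches, binary or not, but does not allow any team to BC-learn all recursive functions. In all these results the learner may depend on the tree.

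## 2. Notation and facts about ranks

Strings and trees are binary unless stated otherwise. Strings are viewed as finite functions, and $\preceq$ is the prefix relation. Two partial functions are *compatible* if they agree wherever both are defined. The *cone* $[\sigma]$ is the set of infinite binary sequences that extend $\sigma$. A branch is always an infinite branch, and $[T]$ is the set of branches of $T$.

We write $\varphi_{j,s}$ for the finite part of the $j$th partial recursive function computed within $s$ steps, and $W_j$ for the domain of $\varphi_j$. We fix an index $\bot$ of the empty function. The class of recursive $\{0,1\}$-valued functions is $\mathrm{REC}_{0,1}$.

**Definition 2.1.** An oracle machine $N$ *BC-learns $f$ with oracle $A$* if for almost all $\rho\prec f$ the value $N^A(\rho)$ is defined and is an index for $f$. It *EX-learns* $f$ if moreover almost all these values are equal. A class is in $\mathrm{BC}[A]$ or $\mathrm{EX}[A]$ if one machine learns all its members in the respective sense. To learn a tree $T$ means to learn $[T]$.

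A *tame* tree is a recursive binary tree all of whose branches are recursive.

The programs output by a learner have no access to the oracle. We allow functions as oracles, since they can be replaced by their graphs.

For a closed set $P$ of infinite binary sequences, $P^{(\beta)}$ is the $\beta$th Cantor–Bendixson derivative. It is obtained by removing isolated points at successor steps and intersecting at limits. If $P$ is countable and nonempty, there is a largest $\beta$ with $P^{(\beta)}\neq\emptyset$, and this derivative is finite. We call $\beta$ the *rank* of $P$ and give the empty set rank $-1$. The rank of $T$ is the rank of $[T]$.

Derivatives commute with finite unions and with restriction to cones. This gives the following facts for countable closed sets and ordinals $\gamma$.

- **(R1)** The rank of a finite union is the maximum of the ranks.
- **(R2)** If $P$ has rank at most $\gamma$ and the cones $O_m$ are pairwise disjoint, then almost all $P\cap O_m$ have rank less than $\gamma$.
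- **(R3)** Suppose that pairwise disjoint cones $O_m$ cover $P$ except for one point. If all $P\cap O_m$ have rank at most $\gamma$ and almost all have rank less than $\gamma$, then $P$ has rank at most $\gamma$.

For a recursive ordinal $\alpha=\delta+n$, where $\delta$ is zero or a limit and $n$ is finite, let $H_\alpha$ be the iterated jump $\emptyset^{(\delta+2n)}$; see [11]. We use the following result.

**Theorem 2.2** (Cenzer, Clote, Smith, Soare and Wainer [4]; see also [5]). *For every recursive ordinal $\alpha$ there are a recursive binary tree $V$ and a sequence $B\equiv_T H_\alpha$ such that $[V]^{(\alpha)}=\{B\}$ and $\{B\}$ is a $\Pi^0_2$ class.*

The usual formulation says that $B$ is isolated in $[V]^{(\alpha)}$. Ours follows by restricting $V$ to a cone.

Fix a uniformly recursive sequence $T_0,T_1,\dots$ of trees such that every recursive binary tree has the same branches as some $T_c$. We repeat each tree infinitely often, so that $T_{\langle e,k\rangle}=T_{\langle e,0\rangle}$ for all $e$ and $k$.

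**Lemma 2.3.** *For every recursive $\alpha\geq 1$, the set of all $c$ such that $T_c$ is tame and has rank less than $\alpha$ is r.e. in $H_\alpha$.*

**Proof.** Uniformity refers to the notations below a fixed notation for $\alpha$. Let $\mathrm{Ext}_\beta(c,\sigma)$ say that $[\sigma]$ meets $[T_c]^{(\beta)}$. By effective transfinite induction, this relation is $\Pi^0_1$ in $H_\beta$, uniformly in $\beta$. At zero and at limits this follows from compactness. The statement $\mathrm{Ext}_{\beta+1}(c,\sigma)$ says that for every $k$ there are $k$ pairwise incomparable extensions $\rho$ of $\sigma$ with $\mathrm{Ext}_\beta(c,\rho)$. So it is $\Pi^0_3$ in $H_\beta$ and hence $\Pi^0_1$ in $H_{\beta+1}$.

Let $\mathrm{Fin}_\beta(c,\sigma)$ say that $[T_c]^{(\beta)}\cap[\sigma]$ is a finite set of recursive functions. Equivalently, there is a finite set of indices of total functions such that every $\rho\succeq\sigma$ with $\mathrm{Ext}_\beta(c,\rho)$ is a prefix of one of these functions. This is $\Sigma^0_3$ in $H_\beta$, hence r.e. in $H_{\beta+1}$.

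Now $T_c$ is tame and has rank at most $\beta$ if and only if $\mathrm{Fin}_\beta(c,\sigma)$ holds for the empty string $\sigma$ and
$$(\forall\gamma<\beta)(\forall\rho)\,[\mathrm{Ext}_{\gamma+1}(c,\rho)\ \vee\ \mathrm{Fin}_\gamma(c,\rho)].$$
The displayed statement is $\Pi^0_2$ in $H_\beta$. So the conjunction is r.e. in $H_{\beta+1}$, uniformly in $\beta$. Take the union over $\beta<\alpha$. □

## 3. The rank hierarchy

We first deal with small ranks. Part (b) below varies the proofs that certain classes require high oracles [1,8]; compare also the proof of [9, Theorem 8.1].

**Proposition 3.1.**

(a) *Every tame tree of rank at most 1 is BC-learnable without an oracle.*

(b) *There is a tame tree of rank 1 that is in $\mathrm{EX}[A]$ if and only if $A$ is high.*

**Proof.** (a) There are only finitely many nonisolated branches. If the input is a prefix of one of them, output a fixed index for the first such branch. Otherwise follow the learner for the isolated branches given by [9, Theorem 7.4].

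(b) The tree consists of the prefixes of $1^\infty$ and one part above each string $1^x0$. This part has a current stem $\sigma$, initially $1^x0$. At level $s>|\sigma|$ it contains the two strings of length $s$ of the forms $\sigma00^i$ and $\sigma10^i$. If there is an untreated $e<|W_{x,s}|$ with $\varphi_{e,s}(|\sigma|)$ defined, we treat the least such $e$. That is, we choose one of the two strings that is incompatible with $\varphi_{e,s}$ as the new stem and do not extend the other.

Each part has one or two branches, all recursive. So the tree is tame and has rank 1. If $W_x$ is finite, then no $e<|W_x|$ is an index for a branch above $1^x0$.

Suppose $N^A$ EX-learns the tree. Given $x$, search for $e$ and $n$ such that, along some branch above $1^x0$, all defined outputs of $N^A$ on prefixes of length at least $n$ equal $e$. Such numbers exist, and $A'$ decides this property by compactness. The number $e$ found is an index for that branch. Hence $W_x$ is finite if and only if $|W_x|\le e$, and so $\emptyset''\le_T A'$. The converse follows from [1]. □

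Our results on BC-learning all follow from the next theorem, which is proved in Sections 4–7.

**Theorem 3.2.** *Let $\alpha\ge2$ be a recursive ordinal and let $J$ be a set such that $T_c$ is tame for all $c\in J$. There is an oracle $A$ with the following properties.*

(a) *For all $c\in J$, the tree $T_c$ is in $\mathrm{BC}[A]$.*

(b) *No team BC-learns $\mathrm{REC}_{0,1}$ with oracle $A$.*

(c) *If $J$ is r.e. in $H_\alpha$, then there is a tame tree of rank at most $\alpha$ that no team BC-learns with oracle $A$.*

**Theorem 3.3.** *For every recursive $\alpha\ge2$ there are a tame tree $D$ of rank $\alpha$ and an oracle $A$ such that every tame tree of rank less than $\alpha$ is in $\mathrm{BC}[A]$, but no team BC-learns $D$ with oracle $A$.*

**Proof.** Apply Theorem 3.2 to the set from Lemma 2.3. By (a), the tree obtained in (c) cannot have rank less than $\alpha$. □

Thus the sets of oracles that suffice for all tame trees of rank at most $\alpha$ decrease strictly as $\alpha\geq1$ runs through the recursive ordinals. No single tame tree, whatever its rank, is as hard as all tame trees of rank 2 together.

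**Corollary 3.4.** *For every tame tree $T$ there are an oracle $A$ and a tame tree $D$ of rank 2 such that $T$ is in $\mathrm{BC}[A]$, but no team BC-learns $D$ with oracle $A$.*

**Proof.** Apply Theorem 3.2 with $\alpha=2$ and a singleton $J$. The rank is exactly 2 by Proposition 3.1(a). □

**Corollary 3.5.** *There is an oracle $A$ such that every recursive tree $T\subseteq\mathbb N^*$ with only recursive branches is in $\mathrm{BC}[A]$, but no team BC-learns $\mathrm{REC}_{0,1}$ with oracle $A$.*

**Proof.** Apply Theorem 3.2 to the set of all $c$ such that $T_c$ is tame. Code a finite or infinite sequence $\sigma$ of numbers by $\hat\sigma=0^{\sigma(0)}10^{\sigma(1)}1\cdots$. The branches of the recursive binary tree $\hat T=\{\hat\sigma0^i:\sigma\in T,\ i\in\mathbb N\}$ are the sequences $\hat\sigma0^\infty$ with $\sigma\in T$ and the codes of the branches of $T$. So $\hat T$ is tame. Coding the input and decoding the programs turns a learner for $\hat T$ into one for $T$. □

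**Remark 3.6.** In the tree $T$ constructed for [9, Theorem 3.6], all branches except $1^\infty$ are isolated. The statement there omits this exception. It is unavoidable, since a finitely branching tree with infinitely many branches has a nonisolated one. The tree $\hat T$ is tame, has rank 2, and is not BC-learnable. This is the earlier case of Theorem 3.3 mentioned in the introduction.

## 4. Tables and conditions

Fix $\alpha$ and $J$ as in Theorem 3.2. Let $I$ contain all $\langle e,k\rangle$ such that $\langle e,k'\rangle\in J$ for some $k'$. Let $U$ be the tree consisting of the prefixes of $1^\infty$ and the strings $1^c0\sigma$ with $\sigma\in T_c$. A finite or infinite sequence *lies in component $c$* if it extends $1^c0$.

The oracle will assign a program to every string. We build it by finite extensions, and from time to time we promise that all further programs along some branch will be correct. The difficulty is that the diagonalizing functions must be recursive, so their construction cannot know which promises will be made. We use programs that copy one computation until some event occurs and then switch to another. This device is familiar from the proof of the Rice–Shapiro theorem [11].

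A *name* is a nonempty sequence $t_1\dots t_k\,j$ of numbers. The last entry is an index, and the others are codes of *controllers*. In Section 5 we define when a controller $t$ *stops*, which happens at no more than one stage, and we define indices $j(t,\sigma)$. In terms of these, a name $p$ determines finite functions $\psi_s(\sigma,p)$ as follows.

- For a name consisting of one index, $\psi_s(\sigma,j)=\varphi_{j,s}$.
- If $t$ has not stopped before stage $s$, then $\psi_s(\sigma,tp)=\psi_s(\sigma,p)$.
- If $t$ stopped at stage $s_0<s$, then $\psi_s(\sigma,tp)$ is $\psi_{s_0}(\sigma,p)$, extended by the values of $\varphi_{j(t,\sigma),s}$ on all other arguments.

These functions increase with $s$. A *table of height $\ell$* assigns a name to each string of length less than $\ell$. For a table $b$, we write $N^b(\rho)=e$ if the computation halts with output $e$ and queries only entries of $b$.

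**Definition 4.1.** A *condition* is a tuple $q=(a,F,L,Z,w)$ where

- $a$ is a table, of height $\ell$ say,
- $L$ and $Z$ are disjoint finite sets of components, called *active* and *abandoned*,
- $F$ maps some strings of length $\ell$, each lying in an active component, to indices,
- $w$ is a finite sequence of controllers.

A finite map $F$ from strings to indices is *correct* if for each $u\in\operatorname{dom}F$ the function $\varphi_{F(u)}$ is a branch of $U$ extending $u$. The condition $q$ is *valid* if $F$ is correct, $L\subseteq I$, and no controller in $w$ ever stops.

A table $b\supseteq a$ *obeys* $q$ if the following hold for all $\sigma\in\operatorname{dom}b-\operatorname{dom}a$.

- **(O1)** $b(\sigma)=wp$ for some name $p$.
- **(O2)** If $j\in\operatorname{rng}F$ and $\sigma\subseteq\varphi_j$, then $\psi_s(\sigma,b(\sigma))=\varphi_{j,s}$ for almost all $s$.
- **(O3)** If $\sigma$ lies in a component in $Z$, then $\psi_s(\sigma,b(\sigma))=\emptyset$ for all $s$.

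A condition $q'=(a',F',L',Z',w')$ *extends* $q$ if $a'$ obeys $q$, $\operatorname{rng}F\subseteq\operatorname{rng}F'$, $L\subseteq L'$, $Z\subseteq Z'$ and $w\preceq w'$.

Extension is reflexive and transitive. The entries of $q$ and $q'$ will always be denoted as in this definition.

**Lemma 4.2.** *Let $q$ be valid.*

(a) *Every table obeying $q$ is the table of a valid extension of $q$, and there are such tables of arbitrarily large height.*

(b) *Every $c\in I-Z$ is active in some valid extension of $q$.*

(c) *If a branch $g$ of $U$ lies in an active component, then some valid extension $q'$ has an index for $g$ in $\operatorname{rng}F'$.*

**Proof.** For (a), lengthen each $u\in\operatorname{dom}F$ along $\varphi_{F(u)}$ to the new height. To obtain tables that obey $q$, put $b(\sigma)=wj$ if $\sigma\prec\varphi_j$ for some $j\in\operatorname{rng}F$, and put $b(\sigma)=w\bot$ otherwise. For a new string $\sigma$ there is at most one such $j$, and if there is one, then $\sigma$ lies in an active component.

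For (b), add $c$ to $L$. For (c), assume that $g$ has no index in $\operatorname{rng}F$. Use (a) to reach a height at which the prefix of $g$ lies in the component of $g$ and differs from the corresponding prefixes of all $\varphi_j$ with $j\in\operatorname{rng}F$. Map this prefix to an index for $g$. □

Call $q'$ a *candidate* for $q$ if it extends $q$ and no controller in $w'$ ever stops. Valid extensions are candidates, but a candidate need not be valid. We say that a number $z$ is *refuted for $(q,q')$ by stage $s$* if one of the following holds.

- A clause in the definition of extension other than (O2) and (O3) fails.
- A controller in $w'$ has stopped before stage $s$.
- Some $\sigma\in\operatorname{dom}a'-\operatorname{dom}a$ lies in a component in $Z$ and has $\psi_s(\sigma,a'(\sigma))\ne\emptyset$.
- There are $\sigma\in\operatorname{dom}a'-\operatorname{dom}a$, $j\in\operatorname{rng}F$ and $s'$ with $z\le s'\le s$ such that $\sigma\subseteq\varphi_{j,s'}$ and $\psi_{s'}(\sigma,a'(\sigma))\neq\varphi_{j,s'}$.

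Then $q'$ is a candidate for $q$ if and only if some $z$ is never refuted.

**Definition 4.3.** A valid condition $q$ *defeats* a machine $N$ *on* $f$ if one of the following holds.

- **(D1)** There is an $n$ such that $N^b(\rho)$ is never an index for $f$ when $b$ is the table of a valid extension of $q$, $\rho\prec f$ and $|\rho|\ge n$.
- **(D2)** For every $n$, every valid extension of $q$ has a valid extension with a table $b$ such that, for some $\rho\prec f$ with $|\rho|\ge n$, the value $N^b(\rho)$ is defined and is not an index for $f$.

Both properties pass from $q$ to its valid extensions.

## 5. Construction of the trees

To defeat a team, we go through all candidates $q'$ and all members $N$ of the team, and look for tables on which $N$ errs. Such a table may conflict with the functions promised in $q'$, which we may be unable to compute. So we collect tables until, whatever these functions are, one of the tables is compatible with them. This use of compactness resembles that in Seetapun's theorem [12]. If the search for one of the tables never succeeds, we can defeat $N$ by (D1) and continue with a smaller team.

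The search is directed by finite guesses at the sequence $B$ from Theorem 2.2. The tree $V$ from that theorem will bound the ranks produced by wrong guesses.

Fix a Turing functional $\Lambda$ such that $\Lambda^B$ is total and lists exactly the correct maps, while $\Lambda^Y$ has finite domain for all $Y\ne B$. To obtain it, note that correctness is $\Pi^0_2$ and that $\emptyset''\le_T B$. Write $\{B\}=\bigcap_n O_n$ with uniformly effectively open sets $O_n$. On input $n$, the functional waits until its oracle enters $O_0\cap\dots\cap O_n$ and then runs the algorithm for the listing. For a string $\nu$, we regard $\Lambda^\nu(n)$ as defined if the computation halts within $|\nu|$ steps and queries only bits of $\nu$.

Let $\nu_0,\nu_1,\dots$ list all strings effectively and without repetition. A string is *alive at stage $s$* if it is comparable with a string of length $s$ in $V$. For a tree $E$, let
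$$E|\nu=\{\sigma\in E:\nu\text{ is alive at stage }|\sigma|\}.$$
This tree has the same branches as $E$ if $[\nu]$ meets $[V]$, and otherwise it has none.

A *task* is a tuple $\theta=(q,q',\mathcal N,N)$, where $q$ and $q'$ are conditions, $\mathcal N$ is a team and $N\in\mathcal N$. The *tuples* for $\theta$ are the elements $y=(y_u)$ of the compact space $\prod_{u\in\operatorname{dom}F'}[u]$. If $F'$ is empty, there is exactly one tuple. Let $X_s(\theta)$ contain the tuples $y$ such that, for all $u$, the prefix of $y_u$ of length $s$ is in $U$ and $\varphi_{F'(u),s}\subseteq y_u$. These sets are clopen and decrease with $s$. Their intersection is denoted by $X(\theta)$.

A finite map $G$ *suits* $\theta$ if $\operatorname{rng}F\subseteq\operatorname{rng}G$ and
$$(a',\ G,\ L,\ Z'\cup(L'-L),\ w') \tag{1}$$
is a condition. Thus (1) abandons all components that are active in $q'$ but not in $q$. This will do no harm, because each tree occurs in infinitely many components. If $q$ is valid, $q'$ is a candidate for $q$, and $G$ is correct and suits $\theta$, then (1) is a valid extension of $q$.

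We now define controllers, *search trees* $S(\tau,\eta,\theta,n)$ and *diagonal trees* $R(\tau,\eta,q,\mathcal N,k)$ simultaneously. Each tree consists of the prefixes of its *root* $\tau$ and some extensions of $\tau$. The string $\eta$ is the current guess at a prefix of $B$.

**Controllers.** A controller is a tuple $t=(\theta,G,\tau,\eta)$ such that $G$ suits $\theta$. We identify it with its code and call $\tau$ its root. Let $j(t,\sigma)=F'(u)$ if $\sigma$ extends some $u\in\operatorname{dom}F'$, and let $j(t,\sigma)=\bot$ otherwise. A number that codes no such tuple is treated as a controller that never stops.

Let $r_t$ be the condition (1) with $w'$ replaced by $w't$, and let
$$E_t=R(\tau,\eta,r_t,\mathcal N-\{N\},0).$$
The controller stops at the least stage $s>|\tau|$ for which there are a table $b\supseteq a'$ with code at most $s$, a string $\tau^*\in E_t$ of length $s$, and a string $\rho$ with $\tau\preceq\rho\preceq\tau^*$ that satisfy the following. Here $\sigma$ ranges over $\operatorname{dom}b-\operatorname{dom}a'$.

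- **(S1)** $N^b(\rho)$ halts within $s$ steps with an output $e$ such that $\varphi_{e,s}$ is incompatible with $\tau^*$.
- **(S2)** $b(\sigma)=w't\,p_\sigma$ for some name $p_\sigma$.
- **(S3)** If $j\in\operatorname{rng}G$ and $\sigma$ is compatible with $\varphi_{j,s}$, then $\psi_s(\sigma,p_\sigma)\subseteq\varphi_{j,s}$.
- **(S4)** If $\sigma$ lies in a component in $Z'\cup(L'-L)$, then $\psi_s(\sigma,p_\sigma)=\emptyset$.

If $t$ stops, take the least such triple $(b,\tau^*,\rho)$ and put $b_t=b$, $\tau_t=\tau^*$ and $\chi_t(\sigma)=\psi_s(\sigma,p_\sigma)$. Let $\mathrm{Safe}(t)$ be the set of tuples $y$ for $\theta$ such that
$$\chi_t(\sigma)\subseteq y_u\quad\text{whenever }\sigma\in\operatorname{dom}b_t-\operatorname{dom}a'\text{ and }\sigma\prec y_u.$$
This set is clopen.

**Search trees.** The tree $S(\tau,\eta,\theta,n)$ contains the prefixes of $\tau0^\infty$. In addition, consider each $m$ such that $\nu_m$ is $\preceq$-minimal among the strings $\nu\succeq\eta$ with $\Lambda^\nu(n)$ defined. For each such $m$, the tree contains $S_m|\nu_m$, where $S_m$ is defined as follows with $G=\Lambda^{\nu_m}(n)$.

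- If $G$ does not suit $\theta$, then $S_m=S(\tau0^m1,\nu_m,\theta,n+1)$.
- If $G$ suits $\theta$, let $t=(\theta,G,\tau0^m1,\nu_m)$. If $t$ never stops, then $S_m=E_t$. If $t$ stops at stage $s$, then $S_m$ consists of the strings of length at most $s$ in $E_t$ and the tree $S(\tau_t,\nu_m,\theta,n+1)$.

**Diagonal trees.** Fix an effective list in which each triple of a condition, a number and a machine occurs infinitely often. We describe *round $k$*, which determines $R(\tau,\eta,q,\mathcal N,k)$.

If $\nu_k\succeq\eta$, the tree contains each string $\tau10^i$ such that $\nu_k0$ and $\nu_k1$ are both alive at stage $|\tau10^i|$. If all these strings are present, we call $\tau10^\infty$ the *side branch* of the round.

Let $(q',z,N)$ be the $k$th triple. If $N\notin\mathcal N$, the round ends at once and we add $R(\tau0,\eta,q,\mathcal N,k+1)$.

Otherwise let $\theta=(q,q',\mathcal N,N)$ and $S=S(\tau0,\eta,\theta,0)$. The round ends at the least stage $s>|\tau|$ for which there is a $\tau^*\in S$ of length $s$ such that $z$ is refuted for $(q,q')$ by stage $s$, or
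$$X_s(\theta)\subseteq\bigcup_t\mathrm{Safe}(t). \tag{2}$$
The union is over the controllers $t<s$ that have task $\theta$, have a root extending $\tau$, stopped before stage $s$, and satisfy $\tau_t\preceq\tau^*$.

If the round never ends, we add $S$. If it ends at stage $s$, we add the strings of length at most $s$ in $S$ and the tree $R(\tau^*,\eta,q,\mathcal N,k+1)$, for the least such $\tau^*$.

**Lemma 5.1.** *The search trees, the diagonal trees, the functions $\psi_s$ and the relation "$t$ stops at stage $s$" are well defined and recursive, uniformly in all parameters.*

**Proof.** We use recursion on $s$. Suppose we can decide which controllers stop and which rounds end at stages before $s$, and can compute the objects chosen there. Then we can compute $\psi_s$ and decide refutation by stage $s$.

A stop or an end of a round at stage $s_0$ affects only strings longer than $s_0$. So level $s$ of each tree can be computed by unfolding its definition. The unfolding is finite, because every call lengthens the root and the trees $S_m$ with roots longer than $s$ add nothing at level $s$. Finally, whether a given controller stops or a given round ends at stage $s$ is decided by a finite search. □

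## 6. Properties of the trees

Let $\gamma(\eta)$ be the rank of $[V]\cap[\eta]$. If $\eta\not\prec B$, then $\gamma(\eta)<\alpha$.

**Remark 6.1.** The tree $R(\tau,\eta,q,\mathcal N,0)$ has one of two forms. If some round never ends, its branches are those of the search tree of this round and finitely many side branches.

If all rounds end, their roots converge to a recursive *main branch*. All other branches are side branches, and these are isolated. Round $k$ has a side branch if and only if $\nu_k\succeq\eta$ and both $[\nu_k0]$ and $[\nu_k1]$ meet $[V]$. Hence the main branch is nonisolated if and only if $[V]\cap[\eta]$ is infinite, that is, if and only if $\gamma(\eta)\geq1$.

We first consider wrong guesses at $B$. Here nothing is assumed about the conditions involved.

**Lemma 6.2.** *Suppose that $[\eta]$ meets $[V]$ and $\eta\not\prec B$. Then all trees $S(\tau,\eta,\theta,n)$ and $R(\tau,\eta,q,\mathcal N,0)$ are tame and have rank at most $\gamma(\eta)$.*

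**Proof.** We use induction on the size of the team. By Remark 6.1 and (R1), the claim for diagonal trees follows from the claim for search trees with the same team. For the empty team there are no search trees.

Call $(\nu,n+1)$ a successor of $(\eta,n)$ if $\nu\succeq\eta$, the cone $[\nu]$ meets $[V]$, and $\Lambda^\nu(n)$ is defined. An infinite chain of successors would give, by compactness, a sequence $Y\in[\eta]$ such that $\Lambda^Y$ has infinite domain. This is impossible because $Y\ne B$. So we may use a second, well-founded induction and assume the claim for all successors.

Consider $S(\tau,\eta,\theta,n)$. If $[\nu_m]$ misses $[V]$, then $S_m|\nu_m$ has no branches. Otherwise its branches are those of a search tree for the successor $(\nu_m,n+1)$, or those of a diagonal tree with guess $\nu_m$ and a smaller team. In each case it is tame and has rank at most $\gamma(\nu_m)$.

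The only further branch is $\tau0^\infty$. The strings $\nu_m$ involved are pairwise incomparable extensions of $\eta$. So (R2) gives $\gamma(\nu_m)<\gamma(\eta)$ for almost all of them, and (R3) gives the bound. □

The next lemma gives the two properties of $\mathrm{Safe}(t)$ that we need.

**Lemma 6.3.** *Let $t=(\theta,G,\tau,\eta)$ be a controller that stops, where $\theta=(q,q',\mathcal N,N)$.*

(a) *If $q'$ is valid and $(\varphi_{F'(u)})_u\in\mathrm{Safe}(t)$, then $b_t$ obeys $q'$.*

(b) *Let $y$ be a tuple for $\theta$. Suppose that each $u\in\operatorname{dom}F'$ lying in a component in $L$ belongs to $\operatorname{dom}G$ and satisfies $y_u=\varphi_{G(u)}$. Then $y\in\mathrm{Safe}(t)$.*

**Proof.** Let $\sigma\in\operatorname{dom}b_t-\operatorname{dom}a'$.

(a) Clause (O1) follows from (S2). No controller in $w'$ stops. Hence, after $t$ has stopped, $\psi_s(\sigma,b_t(\sigma))$ is $\chi_t(\sigma)$ extended by $\varphi_{j(t,\sigma),s}$.

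Suppose $\sigma\prec\varphi_j$ with $j=F'(u)$. Then $u\preceq\sigma$, so $j(t,\sigma)=j$. By assumption, $\chi_t(\sigma)$ is a finite subfunction of $\varphi_j$, and (O2) follows.

Suppose $\sigma$ lies in a component in $Z'$. Then $\chi_t(\sigma)$ is empty by (S4). Also $j(t,\sigma)=\bot$, because the strings in $\operatorname{dom}F'$ lie in components in $L'$. This gives (O3).

(b) Suppose $\sigma\prec y_u$, so that $u\preceq\sigma$. If $u$ lies in a component in $L$, then (S3) gives $\chi_t(\sigma)\subseteq\varphi_{G(u)}=y_u$. Otherwise $\sigma$ lies in a component in $L'-L$, and $\chi_t(\sigma)$ is empty by (S4). □

We now turn to correct guesses.

**Lemma 6.4.** *Let $q$ be valid and let $\eta\prec B$. Then $R=R(\tau,\eta,q,\mathcal N,0)$ is tame and has rank less than $\alpha$. Moreover, there are a nonisolated branch $f$ of $R$ and a valid extension of $q$ that defeats every member of $\mathcal N$ on $f$.*

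**Proof.** We use induction on the size of $\mathcal N$. For the empty team only the first of the following cases occurs.

*Case 1: all rounds end.* By Remark 6.1, the tree $R$ is tame, it has rank $1<\alpha$, and its main branch $f$ is nonisolated. We show that $q$ defeats each $N\in\mathcal N$ on $f$ by (D2).

Let $n$ and a valid extension $q'$ of $q$ be given. Choose $z$ that is never refuted for $(q,q')$. Choose a round with triple $(q',z,N)$ whose root has length at least $n$, and let $\theta$ be its task. This round ends, so (2) holds for the chosen string $\tau^*\prec f$.

Since $F'$ is correct, the tuple $(\varphi_{F'(u)})_u$ belongs to $X(\theta)$. It therefore belongs to $\mathrm{Safe}(t)$ for some $t$ in (2). By Lemmas 6.3(a) and 4.2(a), $b_t$ is the table of a valid extension of $q'$. By (S1), there is a $\rho\preceq\tau_t\prec f$ of length at least $n$ such that $N^{b_t}(\rho)$ is an index of a function incompatible with $f$. This proves (D2).

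*Case 2: some round never ends.* Let $\theta=(q,q',\mathcal N,N)$ be its task and $S^0$ its search tree. The number $z$ of this round is never refuted, so $q'$ is a candidate for $q$.

We follow the correct guesses through $S^0$. Suppose we have reached $S^n=S(\tau^n,\eta^n,\theta,n)$ with $\eta^n\prec B$. Let $\eta^{n+1}=\nu_m$ be the shortest prefix of $B$ that extends $\eta^n$ and on which $\Lambda$ is defined at $n$. This string is always alive, so the corresponding tree $S_m$ is contained in $S^n$. If $\Lambda^B(n)$ does not suit $\theta$, or if the controller of $S_m$ stops, let $S^{n+1}$ be the search tree that continues $S_m$. Otherwise the sequence ends.

We claim that the sequence ends. Suppose not. Then the roots $\tau^n$ converge to a branch $h$ of $S^0$.

Let $y\in X(\theta)$. If $u\in\operatorname{dom}F'$ lies in a component in $L$, then $y_u$ is recursive, because $L\subseteq I$ and the trees with indices in $I$ are tame. Define $G$ on exactly these strings $u$ by choosing an index $G(u)$ for $y_u$.

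If $F'(u)\in\operatorname{rng}F$, then $\varphi_{F'(u)}$ is total and hence equal to $y_u$. In this situation $u$ lies in a component in $L$, and we choose $G(u)=F'(u)$. Since $\operatorname{rng}F\subseteq\operatorname{rng}F'$, we obtain $\operatorname{rng}F\subseteq\operatorname{rng}G$. Also $L\subseteq L'$ is disjoint from $Z'$. Thus $G$ is correct and suits $\theta$.

Consequently $G=\Lambda^B(n)$ for some $n$. The controller $t$ used at this step stops, and $\tau_t\prec h$. By Lemma 6.3(b), $y\in\mathrm{Safe}(t)$. As $y$ was arbitrary, the sets $\mathrm{Safe}(t)$ obtained along $h$ cover $X(\theta)$. By compactness, finitely many of them cover $X_s(\theta)$ for all large $s$. So for large $s$, the prefix of $h$ of length $s$ satisfies (2), and the round ends. This contradiction proves the claim.

Hence we reach a controller $t$ that never stops, whose map is correct and whose guess is a prefix of $B$. Then $r_t$ is a valid extension of $q$, and $E_t\subseteq R$. By the induction hypothesis, $E_t$ is tame and has rank less than $\alpha$. Moreover, it has a nonisolated branch $f$ such that some valid extension $q^*$ of $r_t$ defeats all members of $\mathcal N-\{N\}$ on $f$. The branch $f$ is also nonisolated on $R$.

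We show that $r_t$, and hence $q^*$, defeats $N$ on $f$ by (D1). Suppose that $b$ is the table of a valid extension of $r_t$, that $\rho\prec f$ extends the root of $t$, and that $e=N^b(\rho)$ is an index for $f$. Since $f$ is nonisolated, $E_t$ has a branch $g\neq f$ that extends $\rho$. For all large $s$, clause (S1) holds for $b$, $\rho$ and the prefix of $g$ of length $s$.

The table $b$ obeys $r_t$, so (S2) holds. No controller in $w't$ stops, so $\psi_s(\sigma,p_\sigma)=\psi_s(\sigma,b(\sigma))$ for each new string $\sigma$. Thus (O3) gives (S4). For (S3), let $j$ be in the range of the map of $t$, and recall that $\varphi_j$ is total. If $\sigma\not\prec\varphi_j$, then $\sigma$ is incompatible with $\varphi_{j,s}$ for large $s$. If $\sigma\prec\varphi_j$, then (O2) gives $\psi_s(\sigma,p_\sigma)=\varphi_{j,s}$ for large $s$. There are only finitely many pairs $(\sigma,j)$, so $t$ stops. This contradiction proves (D1).

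It remains to bound the rank of $R$ and to check that $R$ is tame. For each of the finitely many trees $S^n$, consider the closed set formed by $\tau^n0^\infty$ and the branches of the trees $S_m|\nu_m$ with $\nu_m\ne\eta^{n+1}$. The cones $[\nu_m]$ in question are pairwise disjoint and are disjoint from $[\eta^{n+1}]$. The closed set $[V]-[\eta^{n+1}]$ does not contain $B$, so its rank is at most some ordinal $\gamma_n<\alpha$. By Lemma 6.2, (R2) and (R3), the set under consideration consists of recursive functions and has rank at most $\gamma_n$.

Now $[R]$ is the union of these finitely many sets, the set $[E_t]$, and finitely many side branches. So $R$ is tame, and by (R1) its rank is less than $\alpha$. □

## 7. Construction of the oracle

**Proof of Theorem 3.2.** We first define the tree for part (c). Suppose that $J$ is r.e. in $H_\alpha$. Then $I$ is r.e. in $B$. Since $\emptyset''\le_T B$, the set of valid conditions is r.e. in $B$ as well. Fix an oracle machine that enumerates it from $B$.

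Let $(q_x,\eta_x,\mathcal N_x)$, $x\in\mathbb N$, effectively list all triples of a condition, a string and a team such that this machine enumerates $q_x$ using only the oracle bits in $\eta_x$. Let $D$ consist of the prefixes of $1^\infty$ and the trees
$$R(1^x0,\eta_x,q_x,\mathcal N_x,0)\,|\,\eta_x. \tag{3}$$
The tree $D$ is recursive by Lemma 5.1.

If $\eta_x\prec B$, then $q_x$ is valid and Lemma 6.4 applies to (3). Otherwise either (3) has no branches or Lemma 6.2 applies. So each tree (3) is tame and has rank less than $\alpha$. Hence $D$ is tame, and by (R3) its rank is at most $\alpha$.

Now let $J$ be arbitrary. We choose a sequence of valid conditions, each extending the previous one, starting from the condition all of whose entries are empty. The following countably many steps are scheduled so that each is eventually carried out.

1. For each $\ell$, make the height at least $\ell$.
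2. For each $c\in J$, activate some $c'\in I$ with $T_{c'}=T_c$. This is possible by Lemma 4.2(b), since only finitely many components have been abandoned.
3. Once a component is active, put an index for each of its countably many branches into the range of the map, one branch per step, by Lemma 4.2(c).
4. For each team $\mathcal N$, apply Lemma 6.4 to the current condition $q$. Pass to an extension that defeats all members of $\mathcal N$ on a recursive binary function $f_{\mathcal N}$. In the situation of (c), use a tree (3) with $q_x=q$, $\eta_x\prec B$ and $\mathcal N_x=\mathcal N$, so that $f_{\mathcal N}\in[D]$. Otherwise let $\tau$ and $\eta$ be empty.
5. Once step 4 has defeated a machine by (D2), pass for each $n$ to an extension as provided by (D2).

Let $A$ be the union of the tables.

For (a), let $c\in J$ and let $c'$ be as in step 2. On input $\rho$, the learner forms $\sigma=1^{c'}0\rho$ and reads the name $A(\sigma)$. It outputs an index for the partial recursive function obtained from $\bigcup_s\psi_s(\sigma,A(\sigma))$ by shifting away the first $c'+1$ arguments. By step 3 and (O2), this learner BC-learns every branch of $T_c$.

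For (b) and (c), let $\mathcal N$ be a team and let $N\in\mathcal N$. Every halting computation of $N^A$ uses only entries that occur in all sufficiently late tables of the sequence. So if $N$ was defeated by (D1), then $N^A$ outputs an index for $f_{\mathcal N}$ on only finitely many prefixes of $f_{\mathcal N}$. If $N$ was defeated by (D2), then step 5 makes it output a wrong index on infinitely many such prefixes. Thus no member of $\mathcal N$ BC-learns $f_{\mathcal N}$ with oracle $A$. This function is in $\mathrm{REC}_{0,1}$, and in the situation of (c) it is a branch of $D$. □

**Remark 7.1.** In Theorem 3.2(c), $H_\alpha$ cannot be replaced by $H_{\alpha+1}$. By Lemma 2.3, the set $J$ could then comprise the indices of all tame trees of rank at most $\alpha$, and (a) would contradict (c).

Case 2 of Lemma 6.4 needs an index for every branch of an active component. The argument therefore leaves open whether Corollary 3.5 extends to the recursive branches of all recursive trees with countably many branches.

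## References

[1] L.M. Adleman, M. Blum, Inductive inference and unsolvability, *J. Symbolic Logic* 56 (1991) 891–900.

[2] J. Case, S. Kaufmann, E. Kinber, M. Kummer, Learning recursive functions from approximations, *J. Comput. System Sci.* 55 (1997) 183–196.

[3] J. Case, C.H. Smith, Comparison of identification criteria for machine inductive inference, *Theoret. Comput. Sci.* 25 (1983) 193–220.

[4] D. Cenzer, P. Clote, R.L. Smith, R.I. Soare, S.S. Wainer, Members of countable $\Pi^0_1$ classes, *Ann. Pure Appl. Logic* 31 (1986) 145–163.

[5] D. Cenzer, R.L. Smith, On the ranked points of a $\Pi^0_1$ set, *J. Symbolic Logic* 54 (1989) 975–991.

[6] L. Fortnow, W. Gasarch, S. Jain, E. Kinber, M. Kummer, S. Kurtz, M. Pleszkoch, T. Slaman, R. Solovay, F. Stephan, Extremes in the degrees of inferability, *Ann. Pure Appl. Logic* 66 (1994) 231–276.

[7] E.M. Gold, Language identification in the limit, *Inform. and Control* 10 (1967) 447–474.

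[8] M. Kummer, F. Stephan, On the structure of degrees of inferability, *J. Comput. System Sci.* 52 (1996) 214–238.

[9] W. Merkle, F. Stephan, Trees and learning, *J. Comput. System Sci.* 68 (2004) 134–156.

[10] M. Ott, F. Stephan, Structural measures for games and process control in the branch learning model, *Theoret. Comput. Sci.* 244 (2000) 135–165.

[11] H. Rogers, *Theory of Recursive Functions and Effective Computability*, McGraw-Hill, New York, 1967.

[12] D. Seetapun, T.A. Slaman, On the strength of Ramsey's theorem, *Notre Dame J. Formal Logic* 36 (1995) 570–582.

[13] C.H. Smith, The power of pluralism for automatic program synthesis, *J. ACM* 29 (1982) 1144–1165.
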